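# Unbiased Copula-Valued Estimation with Given Marginals: Bernstein Smoothing and the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When the marginals are known, the Bernstein density estimator of order $m$ is unbiased for the density of the Bernstein copula, but it is generally not a copula density. We ask whether it can be replaced by an estimator that has the same mean and is a copula for every sample. For a histogram with at least three bins per axis, this is impossible at every sample size. For the Bernstein estimator it is possible. In fixed dimension $k\ge2$, as $m\to\infty$, the least sample size that works for all copulas is $(k-1)m^2\log 2+O(m^{3/2}\log m)$. If the mean need only be preserved on a fixed inner cube, the least sample size is of order $m$. For every square integrable copula density, the estimator that preserves the mean everywhere has, to first order, the same mean integrated square error as the original.

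**Keywords:** Bernstein Polynomial, Copula, Histogram, Known Marginals, Unbiased Estimator.

**JEL Classification:** C13, C14.

## 1 Introduction

Sancetta (2003) estimates a copula density by transforming the data with their given marginals, forming a histogram, and smoothing it with Bernstein polynomials. The estimator is linear in the empirical measure, so its mean is exactly the density of the Bernstein copula. However, its own marginals fluctuate with the sample. A model built from it does not have the marginals that were given.

Several remedies are in use. The histogram can be adjusted by a quadratic program (e.g. Weiß and Scheffer, 2012). With ranks, the empirical Bernstein copula is a copula exactly when its order divides the sample size (Segers, Sibuya and Tsukahara, 2017). Both remedies change the mean. This is unavoidable for any method that only adjusts the nonnegative coefficients, as Theorem 1(iii) shows.

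The question of this paper is whether the marginals can be restored, by any method, with no change in the mean. There is a reason to expect that they cannot. All the observations may fall in one cell. The estimator must then place mass where nothing was seen, and it must do so without creating a bias under any copula.

The closest earlier work concerns two related problems. Hoeffding (1984) studies unbiased estimators of a real function of unrestricted multinomial probabilities that stay in the range of that function. Niazadeh, Paes Leme and Schneider (2020) construct Bernoulli factories, which return a random point of a polytope, such as the set of doubly stochastic matrices, with exactly the right mean. Paes Leme and Niazadeh (2026) make these factories efficient in the interior of the polytope. Their procedures are sequential, and the number of observations they use is unbounded. We are not aware of a result for copulas at a fixed sample size.

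We show that smoothing makes a fixed sample sufficient, and we find how large it must be, including the leading constant. The answer is of order $m^2$ on the whole cube and of order $m$ inside it. Thus the square root that separates the interior from the corners in Sancetta's variance bounds appears again, for a different reason.

Three ingredients of the construction are borrowed. Sample splitting to keep an adjustment unbiased goes back at least to Mickey (1959). Averaging over the splits is the Rao–Blackwell device. Replacing an infeasible unbiased estimate by a fallback, and then restoring the difference, is the scheme of Paes Leme and Niazadeh (2026). Here the restoration has to be completed within the given sample. We achieve this with a test whose acceptance probability is known because the marginals are known.

Section 2 defines the estimator. Section 3 states the sample size thresholds, and Section 4 the result on the $L_2$ risk. Section 5 gives an example. Proofs are in Section 6, and Section 7 concludes.

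## 2 The Bernstein Estimator with Known Marginals

Fix $k\ge2$. After transformation by the known continuous marginals, the data $U_1,\dots,U_n$ are independent draws from an unknown copula $C$. We identify a copula with its probability measure. Let $V=\{0,\dots,m-1\}$, and call $X_{sj}=\lfloor mU_{sj}\rfloor$ the $j$th *label* of observation $s$. Each label is uniform on $V$, whatever $C$ is. Put

$$b_i(t)=m\binom{m-1}{i}t^i(1-t)^{m-1-i},\qquad b_x(u)=\prod_{j=1}^k b_{x_j}(u_j).$$

The $b_i$ are probability densities and $\sum_i b_i=m$. Sancetta's estimator and its mean are

$$\tilde c=\frac1n\sum_{s=1}^n b_{X_s},\qquad c_m=E\,b_{X_1}.$$

The function $c_m$ is the density of the Bernstein copula of $C$ (Sancetta and Satchell, 2004). The mean of the unsmoothed histogram is the *checkerboard copula*, which has the cell probabilities of $C$ and is uniform within cells.

**Notation.** We write $f_{[j]}$ for the $j$th marginal of a function $f$, and $\|\cdot\|$ for the $L_2$ norm under Lebesgue measure. The letter $K$ denotes constants that depend only on $k$, and on $\tau$ when $\tau$ is fixed. The relation $a\preceq b$ means $a\le Kb$.

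## 3 Unbiased Estimators That Are Copulas

**Definition 1.** *A copula-valued estimator $\hat C$ is a possibly randomized function of the sample whose value is always a copula. For $0\le\tau<1/2$, let $n_k(m,\tau)$ be the least $n$ for which there is such an estimator with*

$$E\,\hat C(O)=\int_O c_m$$

*for every copula $C$ and every Borel set $O\subset[\tau,1-\tau]^k$.*

**Theorem 1.** *Let $k\ge2$ be fixed.*

*i. For fixed $\tau\in(0,1/2)$ and all large $m$,*
$$m\preceq n_k(m,\tau)\preceq m.$$

*ii. As $m\to\infty$,*
$$n_k(m,0)=(k-1)m^2\log2+O(m^{3/2}\log m).$$

*iii. Let $m\ge3$ and let $n$ be arbitrary. No copula-valued estimator is unbiased for the checkerboard copula under every $C$. No copula-valued estimator with density $\sum_x a_xb_x$, $a_x\ge0$, is unbiased for $c_m$ under every $C$.*

The constant in (ii) balances two small numbers. With probability about $e^{-n/m}$, no observation has first label zero. The estimator must then guess the conditional law on the face $u_1=0$. The two extreme candidates have common mass about $2^{-(k-1)m}$, and a wrong guess can be compensated only within that mass. The upper bound shows that this is the only obstruction to first order.

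## 4 The $L_2$ Risk

**Condition 1.** *The copula $C$ is fixed and has a density $c$ with $\|c\|<\infty$. Moreover, $m\to\infty$ and*
$$n\ge(k-1)m^2\log 2+K_0\,m^{3/2}\log m,$$
*where $K_0=K_0(k)$ is the constant from the proof of Theorem 1(ii).*

**Theorem 2.** *Let $\hat c$ be the copula density constructed in the proof of Theorem 1(ii). Under Condition 1,*

$$E\|\hat c-\tilde c\|^2=o\big(E\|\tilde c-c_m\|^2\big),\qquad\text{and hence}\qquad\frac{E\|\hat c-c\|^2}{E\|\tilde c-c\|^2}\to1.$$

The orders recommended by Sancetta (2003) are $m\asymp n^{2/(k+4)}$ in the interior and $m\asymp n^{1/(k+2)}$ at the corners. Both satisfy $m^2=o(n)$. At these orders, exact marginals cost nothing in bias and nothing to first order in integrated variance.

## 5 Illustrative Example

Let $k=2$ and $m=3$. Consider the two checkerboard copulas carried by the diagonal and by the antidiagonal cells. Under both, all observations fall in the central cell with probability $3^{-n}$.

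On that event, an unbiased estimator of the checkerboard copula can put no mass off the diagonal and none off the antidiagonal. It is confined to the central cell, so it is not a copula.

After smoothing, the two conditional densities at $u_1=0$ are $3(1-v)^2$ and $3v^2$. Their common mass is $1/4$. The same reasoning now gives only $3^{-n}\le1/4$, which holds for $n\ge2$.

## 6 Proofs

### 6.1 Lower Bounds

Let $\omega(P,P')=\int\min(dP,dP')$. Applying a Markov kernel to both measures cannot decrease $\omega$. If $\hat C$ is copula-valued and $J$ is an interval, then $\hat C(J\times\cdot)/|J|$ is a probability measure on $[0,1]^{k-1}$. Hence, for two copulas with sample laws $P_0,P_1$,

$$\omega(P_0,P_1)\le\omega\big(E_0\hat C(J\times\cdot)/|J|,\ E_1\hat C(J\times\cdot)/|J|\big).\tag{1}$$

We use checkerboard copulas, so the left side can be computed from the labels. In this subsection $X_1,\dots,X_k$ are the labels of one observation, and $X_2=\dots=X_k$.

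**The whole cube.** Let $1\le r\le m/2$. Under the first copula, $X_2$ is uniform on $\{0,\dots,r-1\}$ when $X_1=0$. Given $X_1=i'\neq0$, it has the law

$$\pi(i)=\frac{1-r^{-1}1\{i<r\}}{m-1},$$

which does not depend on $i'$. Both labels are then uniform. The second copula replaces $X_2$ by $m-1-X_2$.

With probability $(1-1/m)^n$, no first label is zero. Given this event, the Hellinger affinity per observation is

$$\frac{m-2r+2r\sqrt{1-1/r}}{m-1}\ge1-\frac1{r(m-1)}.$$

By Le Cam's inequality, $\omega$ is at least half the squared affinity. Thus

$$\omega(P_0,P_1)\ge\tfrac12\Big(1-\frac1m\Big)^n\Big(1-\frac1{r(m-1)}\Big)^{2n}.\tag{2}$$

Let $J$ shrink to $0$ in (1). For $i<r$ we have $b_i(t)\le m^r(1-t)^{m-r}$. The two limiting densities are therefore at most $\prod_{j\ge2}m^r(1-u_j)^{m-r}$ and $\prod_{j\ge2}m^ru_j^{m-r}$. Bounding their minimum by their geometric mean shows that the right side of (1) is at most $(m^r2^{r-m})^{k-1}$. Taking logarithms,

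$$\frac{n(1+4/r)}{m-1}\ge(k-1)\big(m\log2-r\log(2m)\big)-\log2 .$$

The choice $r=\lceil\sqrt m\rceil$ gives the lower bound in (ii).

**The histogram.** Take $r=1$ and $J=[0,1/m]$. For $m\ge3$ the bound (2) is positive, whereas the two conditional checkerboard laws are mutually singular. This proves the first claim in (iii).

The $b_x$ are linearly independent. So the coefficients $a_x$ in the second claim would have uniform marginals and be unbiased for the cell probabilities. This contradicts the first claim.

**The inner cube.** Put $\varepsilon=(1/2-\tau)/10$, $t_0=1/2-4\varepsilon$ and $t_1=1/2+4\varepsilon$. Under the first copula, $X_2=X_1$. Under the second, $X_2$ is the image of $X_1$ under the permutation that exchanges $i$ and $i+\lfloor8\varepsilon m\rfloor$ whenever $|i/m-t_0|\le\varepsilon$. At least half the labels are fixed, so $\omega(P_0,P_1)\ge2^{-n}$.

The boxes $(t_l-2\varepsilon,t_l+2\varepsilon)^{k-1}$, $l=0,1$, are disjoint and lie in $[\tau,1-\tau]^{k-1}$. By binomial and beta tail bounds, under copula $l$ the density $c_m(t_0,\cdot)$ gives box $l$ mass at least $1-Ke^{-m/K}$. Letting $J$ shrink to $t_0$ gives $2^{-n}\le2Ke^{-m/K}$. This is the lower bound in (i). ■

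### 6.2 Two Settings for the Upper Bounds

From now on $m$ is large. We treat two settings together. Each has an interval $I$, a metric $d$ on distributions on $V$, and a number $\Lambda\ge2$. The constant in $\Lambda$ will be increased finitely many times.

*Interior setting.* Here $\tau$ is fixed, and we may assume $\tau\le1/4$. On each of $[0,\tau)$ and $(1-\tau,1]$, replace $b_i$ by its average there, and redefine $\tilde c$ and $c_m$ accordingly. The $b_i$ are still densities with sum $m$, and $c_m$ is unchanged on $[\tau,1-\tau]^k$. Put

$$I=[0,1],\qquad d(p,p')=\sqrt m\max_r|p([0,r))-p'([0,r))|,\qquad\Lambda=K.$$

*Edge setting.* The $b_i$ are not modified, and $\tau=m^{-k-2}$. With the maximum taken over intervals $E\subset V$, put

$$I=[\tau,1-\tau],\qquad d(p,p')=\sqrt m\max_E\big|\sqrt{p(E)}-\sqrt{p'(E)}\big|,\qquad\Lambda=e^{K\sqrt m\log m}.$$

For a subsample $F$, let $\tilde c_F$ be its Bernstein estimator and $p_F^j$ the empirical law of its $j$th labels. Let $p_\circ$ be uniform on $V$, and set

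$$\delta_F^j=1-(\tilde c_F)_{[j]},\qquad D(F)=\max_jd(p_F^j,p_\circ)\le\sqrt m.$$

With $s(i)=\sqrt{\min(i+1,m-i)}$, the unmodified kernels satisfy

$$b_i(t)\succeq\frac m{s(i)}\exp\Big\{-\frac{(i-(m-1)t)^2}{(m-1)t(1-t)}\Big\},\qquad\max_ib_i(t)\preceq\sqrt{\frac m{t(1-t)}}.\tag{3}$$

These follow from Stirling's formula and the bound of relative entropy by $\chi^2$. We need three further facts.

**Marginal errors.** Write $D=D(F)$, $\delta=\delta^j_F$ and $p=p^j_F$. In both settings,

$$\Big|p([0,r))-\frac rm\Big|\le\frac{2D}{\sqrt m},\qquad\Big|\int_0^t\delta\Big|\preceq\frac D{\sqrt m},\qquad|\delta|\preceq D+D^2.\tag{4}$$

The first bound is immediate. The second follows from

$$\int_0^t\delta=E\big[\xi/m-p([0,\xi))\big],\qquad\xi\sim\mathrm{Bin}(m,t).\tag{5}$$

In the interior setting, (5) holds on $[\tau,1-\tau]$. On each end interval $\delta$ is constant, and so $|\delta|\preceq D/\sqrt m$ there. On $[\tau,1-\tau]$, summation by parts, unimodality in $i$ and (3) give $|\delta|\preceq D$.

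In the edge setting, $|mp(E)-|E||\le(2D+D^2)\sqrt{|E|}$ for every interval $E$. Singletons give the third bound in (4). Initial and final segments, (5) and Jensen's inequality give also

$$\Big|\int_0^t\delta\Big|\preceq(D+D^2)\sqrt{t(1-t)/m}.\tag{6}$$

**Concentration.** Let $F$ be drawn, with or without replacement, from a population whose $j$th labels have law $p$. Then

$$E\exp\{|F|\,d(p_F^j,p)^2/(2m)\}\le\begin{cases}3&\text{(interior)},\\3m^2&\text{(edge)}.\end{cases}\tag{7}$$

With replacement, the first case follows from the inequality $P(|F|d^2/m>y)\le2e^{-2y}$ of Massart (1990). For the second, relative entropy dominates squared Hellinger distance. So Chernoff's bound gives

$$P\big(|F|(\sqrt{p_F^j(E)}-\sqrt{p(E)})^2>y\big)\le2e^{-y},$$

and there are at most $m^2$ intervals.

In both cases the exponential in (7) is convex in $p_F^j$. The mean of a convex function of a sum of sampled vectors is no larger without replacement than with replacement (Hoeffding, 1963; van der Vaart and Wellner, 1996, Appendix A.1). This proves (7).

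**Domination.** Cut $[\tau,1-\tau]$ into $\lceil\sqrt m\rceil$ equal intervals, and add the two end intervals in the interior setting. This gives a partition $\mathcal J$ of $I$. If $i/m$ is within $x/\sqrt m$ of $J\in\mathcal J$, then

$$1_J/|J|\le\Lambda^{1+x^2}b_i.\tag{8}$$

In the interior setting, this follows from (3) for the short intervals. For $J=[0,\tau)$, the integral $\int_0^\tau b_i$ decreases in $i$, so we may assume $|i/m-\tau|\le(x+1)/\sqrt m$. Now integrate (3) over $[\tau-m^{-1/2},\tau]$. The other end is symmetric.

In the edge setting, $b_{i+1}/b_i\in[\tau/m,m/\tau]$ on $I$, and $b_{\lfloor mt\rfloor}(t)\ge1$. Hence $b_i(t)\ge(\tau/m)^{|i-\lfloor mt\rfloor|}$, which gives (8).

### 6.3 A Signed Estimator and a Fallback

Let $A,B$ be disjoint subsamples with $|A|\ge n/2$ and $|B|=\nu$, and let $S=A\cup B$. In the interior setting assume $n/\nu\preceq1$. In the edge setting assume $n/\nu\le\sqrt m$ and

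$$q:=(1-1/m)^{|A|}\le\tfrac14\,2^{-(m+1)(k-1)}.\tag{9}$$

**Lemma 1.** *There are a constant $\theta>0$ and a function $Y=Y(A,B)$ on $[0,1]^k$, with $|Y|\le m^K$, such that:*

*(a) $EY=c_m$, and $Y_{[j]}=1$ for every $j$ and every sample.*

*(b) $Y\ge0$ off $I^k$, and the marginals of $Y1_{(I^k)^c}$ are $O(m^{-2})$ on $I$.*

*(c) On $I^k$, $|Y-\tilde c_A|\le\Lambda^{1+D(A)^2+D(B)^2}\tilde c_S$. If $D(A),D(B)\le5\theta$, then $|Y-\tilde c_A|\le\tilde c_B/4$ on $I^k$.*

**Proof.** Given nodes $t_1<\dots<t_L$, let $\phi_a$ be the piecewise linear hat functions, extended as constants beyond the extreme nodes. They sum to one. For $g$ with $\int_0^1g=0$, define

$$H_ag(t)=\frac d{dt}\Big(\phi_a(t)\int_0^tg\Big).$$

Then $\int H_ag=0$ and $\sum_aH_ag=g$. Consequently, if the $\rho_a$ are probability densities in the other coordinates $u_{-j}$, the function $\sum_aH_ag(u_j)\rho_a(u_{-j})$ has $j$th marginal $g$ and all other marginals zero. Write $\delta^j=\delta_A^j$.

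*Interior setting.* Take as nodes the break points of $\mathcal J$ in $[\tau,1-\tau]$. Let $\rho_{ja}$ be the average of $\prod_{l\ne j}b_{X_{sl}}(u_l)$ over the $\lceil\nu/\sqrt m\rceil$ members of $B$ with $X_{sj}/m$ nearest to $t_a$. Put

$$Y=\tilde c_A+\sum_{j,a}H_a\delta^j(u_j)\,\rho_{ja}(u_{-j}).$$

The marginals of $Y$ are one. Each $\delta^j$ has mean zero and is independent of $B$, so (a) holds. Part (b) is empty.

By (4), the members used at $t_a$ lie within $x/\sqrt m$ of it, where $x=4D(B)+3$. Thus each member is used at $O(x)$ nodes. The bounds on $\delta^j$ give

$$|H_a\delta^j|\preceq\frac{D(A)}{\sqrt m}\sum_{J\text{ adjacent to }t_a}\frac{1_J}{|J|}.$$

By (8), $|Y-\tilde c_A|\le D(A)K^{1+D(B)^2}\tilde c_B$. This gives (c) for small $\theta$.

*Edge setting, step 1: the boundary strips.* Let $\beta_i=b_i1_I/\int_Ib_i$, and note that $\int_Ib_i\ge1-2m\tau$. Write $\beta_x^{-j}=\prod_{l\ne j}\beta_{x_l}(u_l)$.

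Let $\Psi$ be the uniform density on $[\frac12-\frac1{2m},\frac12+\frac1{2m}]^{k-1}$. On this interval $b_i(t)\ge m\min(t,1-t)^{m-1}\ge m2^{-m-1}$. So (9) gives

$$\beta_x^{-j}\ge4q\Psi\quad\text{for all }x.\tag{10}$$

Put $J_0=[0,\tau)$ and $J_{m-1}=(1-\tau,1]$. For $z\in\{0,m-1\}$, let $\rho^{jz}$ be the average of $\beta_{X_s}^{-j}$ over the members of $A$ with $X_{sj}=z$. If there are none, let $\rho^{jz}=\Psi$. The function

$$\gamma_z(t):=E\big[\delta^j(t);\ \text{there are none}\big]=q\,\frac{b_z(t)-1}{m-1}$$

is known, and it lies in $[0,q]$ on $J_z$. Define

$$Z=\tilde c_A+\sum_{j,z}1_{J_z}(u_j)\Big[\delta^j(u_j)\rho^{jz}+\frac{\gamma_z(u_j)}{1-q}(\rho^{jz}-\Psi)\Big].$$

Let $\bar\rho=E[\beta_{X_s}^{-j}\mid X_{sj}=z]$. Conditioning on the $j$th labels shows that the two terms in the bracket have means $\gamma_z(\Psi-\bar\rho)$ and $\gamma_z(\bar\rho-\Psi)$. Hence $EZ=c_m$.

The $(j,z)$ term is supported where $u_j\in J_z$ and all other coordinates are in $I$. These supports are disjoint. It follows that $Z=\tilde c_A$ on $I^k$, and that $Z_{[j]}=1$ off $I$.

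On $J_z$ we have $\sum_{i\ne z}b_i\le m^2\tau$, so $p_A^j(z)b_z\ge1-\delta^j-m^2\tau$. On the support of the $(j,z)$ term, therefore,

$$\tilde c_A\ge p_A^j(z)b_z(u_j)(1-2m\tau)^{k-1}\rho^{jz}\ge(1-\delta^j(u_j)-2km^2\tau)\rho^{jz}.$$

Thus $Z\ge\rho^{jz}/2-2q\Psi\ge0$ there, by (10). So $Z\ge0$ everywhere.

*Step 2: the remaining errors.* Put $\eta=q+\max_{i,j}|mp_A^j(i)-1|$. Then $|\delta^j|\le\eta\le m$ and $\eta\le q+2D(A)+D(A)^2$. Let $\beta_B$ be the average of $\prod_j\beta_{X_{sj}}(u_j)$ over $B$, and set

$$\sigma=1-\int Z,\qquad g_j=1-Z_{[j]}-\sigma(\beta_B)_{[j]}.$$

Each $g_j$ vanishes off $I$ and integrates to zero. Both $\sigma$ and $g_j$ have mean zero given $B$. The strips have width $\tau$ and $\beta_i\le2m$, so

$$|\sigma|\preceq\tau\eta,\qquad|g_j-\delta^j|\preceq m\tau\eta\ \text{ on }I.\tag{11}$$

For the same reason, the marginals of $Z1_{(I^k)^c}$ are $O(m^2\tau)=O(m^{-2})$ on $I$.

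*Step 3: the inner correction.* Put $r_1=0$ and $r_{a+1}=r_a+\lfloor s(r_a)\rfloor$, until $m$ is reached. The groups $V_a=[r_a,r_{a+1})$ partition $V$. The first is $\{0\}$, the last is $\{m-1\}$, and all have $|V_a|\le\sqrt m$. Since $s^2$ is 1-Lipschitz, adjacent groups have comparable sizes.

Take the nodes $t_a=(r_a+r_{a+1})/(2m)$. The support of $\phi_a$ has length of order $|V_a|/m$, and on it

$$|\phi_a'|\preceq\frac m{|V_a|},\qquad mt(1-t)\preceq|V_a|^2,\qquad b_i\succeq\frac m{|V_a|}\quad(i\in V_a).\tag{12}$$

Between $t_1$ and $t_L$, the last bound follows from (3), because there $mt(1-t)\asymp|V_a|^2$ and $|i-(m-1)t|\preceq|V_a|$. Beyond these nodes it follows from $b_0\ge m/2$ or $b_{m-1}\ge m/2$.

The function $H_ag_j$ vanishes outside $I\cap\operatorname{supp}\phi_a$. On that set, (4), (6), (11) and (12) give

$$|H_ag_j-H_a\delta^j|\preceq m^2\tau\eta,\qquad|H_ag_j|\preceq q+D(A)+D(A)^2.\tag{13}$$

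If $d(p_B^j,p_\circ)\le1/4$, let $\rho_{ja}$ be the average of $\beta_{X_s}^{-j}$ over the members of $B$ with $X_{sj}\in V_a$. There are at least $\nu|V_a|/(2m)$ of them. Otherwise, average over the $\lceil\nu/\sqrt m\rceil$ members nearest to $t_a$, as before. Put

$$Y=Z+\sigma\beta_B+\sum_{j,a}H_ag_j(u_j)\,\rho_{ja}(u_{-j}).$$

Parts (a) and (b) follow from steps 1 and 2.

If $D(B)\le1/4$, then (11)–(13) give $|Y-\tilde c_A|\preceq(q+D(A)+D(A)^2)\tilde c_B$ on $I^k$. This proves the second claim in (c), for a small $\theta\le1/20$.

In general, $|H_ag_j|\preceq m$ and there are at most $m$ nodes. Every member used at $t_a$ has $X_{sj}/m$ within $K(1+D(B))/\sqrt m$ of each point of $\operatorname{supp}\phi_a$. So (8) and $\tilde c_B\le\sqrt m\,\tilde c_S$ give the first claim, after increasing $\Lambda$. In both settings, $|Y|\le m^K$ is clear from the formulas. ■

Let $\bar Y=\bar Y(S)$ be the average of $Y$ over all orderings of $S$, each of which determines $A$ and $B$. It inherits (a) and (b).

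**Lemma 2.** *There is a copula density $R=R(S)\le m^K$ that equals $\bar Y$ off $I^k$ and satisfies*

$$\Lambda^{-1-D(S)^2}\tilde c_S\le R\le\Lambda^{1+D(S)^2}\tilde c_S\quad\text{on }I^k.$$

**Proof.** Write $D=D(S)$ and $\alpha=1/(4\max_j\sup(\tilde c_S)_{[j]})$. By (4), $(1+D^2)^{-1}\preceq\alpha\le1/4$. Put

$$R_0=\bar Y1_{(I^k)^c}+\alpha\tilde c_S1_{I^k},\qquad\ell_j=1-(R_0)_{[j]}.$$

Then $\ell_j=0$ off $I$. On $I$, we have $\ell_j=1-\alpha+\alpha\delta_S^j+O(m^{-2})$ and $1/2\le\ell_j\le1$. All the $\ell_j$ have the same integral $\mu=1-\alpha+O(m^{-2})$. By (4), the distribution function of $\ell_j/\mu$ is within $K(1+D)/\sqrt m$ of the identity.

For a label $i$ with $p_S^j(i)>0$, let $\kappa_{ji}$ be the density of a point drawn as follows. Choose $v$ uniformly between $p_S^j([0,i))$ and $p_S^j([0,i])$. Find the interval $J\in\mathcal J$ containing the $v$-quantile of $\ell_j/\mu$. Then draw from $\ell_j$ conditioned on $J$.

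By construction, $\sum_ip_S^j(i)\kappa_{ji}=\ell_j/\mu$. Also, $\kappa_{ji}$ is a mixture of densities bounded by $2\cdot1_J/|J|$, where $J$ is within $K(1+D)/\sqrt m$ of $i/m$. Hence

$$R=R_0+\frac\mu{|S|}\sum_{s\in S}\prod_j\kappa_{j,X_{sj}}(u_j)$$

has uniform marginals. The required bounds follow from (8) and the bound on $\alpha$, after increasing $\Lambda$. ■

### 6.4 Proof of the Upper Bounds in Theorem 1

Split the sample into $A,B,T_1,\dots,T_k$, where all blocks except $A$ have size $\nu$.

In the interior setting, take $\nu=\lfloor n/(2k+2)\rfloor$ and $n\ge K_1m$. In the edge setting, take $\nu=\lceil K_1nm^{-1/2}\log m\rceil$ and $n$ as in Condition 1. Choosing $K_1$ large makes $\nu/m$ exceed any prescribed multiple of $\log\Lambda$. Choosing $K_0$ large after $K_1$ gives

$$|A|\ge m\big((m+1)(k-1)+2\big)\log2$$

in the edge setting, and hence (9).

Define

$$W=\prod_{j=1}^k1\{d(p_{T_j}^j,p_\circ)\le\theta\},\qquad w=EW,\qquad G=\begin{cases}\bar Y,&D(S)\le4\theta,\\R,&D(S)>4\theta.\end{cases}$$

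Each factor of $W$ uses one coordinate of its own block. Therefore $w$ does not depend on $C$, and $w\ge1/2$ by (7). With $E_*$ denoting the average over all orderings of the observed sample, the estimator is

$$\hat c=E_*\Big[G+\frac Ww(\bar Y-G)\Big].\tag{14}$$

Both $G$ and $\bar Y$ have uniform marginals, so $\hat c$ does too. Since $W$ is independent of $S$, we have $E\hat c=E\bar Y=c_m$. Off $I^k$, $G=\bar Y\ge0$. It remains to prove $\hat c\ge0$ on $I^k$ for every sample.

Fix the sample, and let $p^j$ be the empirical law of its $j$th labels. Let $\Delta$ be the largest of the distances $d(p_F^j,p^j)$, over $j$ and $F\in\{A,B,S,T_1,\dots,T_k\}$. By (7), $E_*e^{\nu\Delta^2/(2m)}\le k(k+3)\Lambda$. If $\nu/m$ is a large enough multiple of $\log\Lambda$, then $\Lambda^{50(1+\Delta^2)}\le e^{\nu\Delta^2/(4m)}$ whenever $\Delta\ge\theta$. Consequently,

$$E_*\big[\Lambda^{50(1+\Delta^2)};\ \Delta\ge\theta\big]\le k(k+3)\Lambda\,e^{-\nu\theta^2/(4m)}\le\tfrac1{100}.\tag{15}$$

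The same bound holds when $S$ is the population and only $A,B$ are considered. We use that version first.

Suppose $D(S)\le4\theta$. If $\Delta<\theta$, then $D(A),D(B)\le5\theta$. If $\Delta\ge\theta$, then $D(A),D(B)\le5\Delta$. Both $\tilde c_A$ and $\tilde c_B$ average to $\tilde c_S$. So Lemma 1(c) and (15) give

$$|\bar Y-\tilde c_S|\le(\tfrac14+\tfrac1{100})\tilde c_S.$$

Together with Lemma 2, this shows that $G\ge\Lambda^{-1-D(S)^2}\tilde c_S$ on $I^k$ for every $S$.

Return to the whole sample. Put $D_0=\max_jd(p^j,p_\circ)$ and $\lambda=\Lambda^{-1-(D_0+\theta)^2}$. Since $E_*\tilde c_S=\tilde c$ and $\tilde c_S\le2\tilde c$,

$$E_*G\ge\lambda\,E_*[\tilde c_S;\ \Delta<\theta]\ge0.98\,\lambda\tilde c.$$

The second term in (14) equals $E_*[(Y-R)/w;\ W=1,\ D(S)>4\theta]$. On this event, the triangle inequality gives $D(S)\le\theta+2\Delta$ and $D_0\le\theta+\Delta$. Hence $\Delta\ge\theta$, and each of $D_0+\theta$, $D(A)$, $D(B)$, $D(S)$ is at most $3\Delta$. By Lemmas 1 and 2,

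$$|Y-R|\le6\Lambda^{1+18\Delta^2}\tilde c\le6\lambda\Lambda^{2+27\Delta^2}\tilde c.$$

By (15), the second term is at most $0.12\,\lambda\tilde c$ in absolute value. Thus $\hat c\ge0$. ■

### 6.5 Proof of Theorem 2

Put $v_m=E\|b_{X_1}\|^2$. By (12), $\|b_i\|^2\succeq m/|V_a|\ge\sqrt m$ for $i\in V_a$. So $v_m\succeq m^{k/2}\ge m$. Jensen's inequality gives $\|c_m\|\le\|c\|$, and therefore

$$E\|\tilde c-c_m\|^2=(v_m-\|c_m\|^2)/n\sim v_m/n.$$

We show that $E\|\hat c-\tilde c\|^2=o(v_m/n)$. The second assertion then follows from the triangle inequality, since $E\|\tilde c-c\|^2\ge E\|\tilde c-c_m\|^2$.

**Negligible terms.** By (14),

$$\hat c-\tilde c=E_*\big[Y-\tilde c_A+(W/w-1)(\bar Y-G)\big].$$

Jensen's inequality allows us to drop $E_*$. Under Condition 1, $\nu/m\succeq n^{1/4}$. By (7), the events $D(S)>4\theta$ and $D(B)>1/4$ have probability at most $Km^2e^{-n^{1/4}/K}$. All the functions involved are bounded by $m^K$, so these events contribute $o(1/n)$.

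Next, $E\eta^2\preceq m^2/n$. Almost every point lies in the supports of at most two hat functions. By (11) and (13), the terms $Z-\tilde c_A$, $\sigma\beta_B$ and $\sum_a(H_ag_j-1_IH_a\delta^j)\rho_{ja}$ have squared norms at most

$$K\eta^2(\tau m^{k-1}+\tau^2m^{k+3}).$$

They contribute $O(1/n)$.

**The main term.** It remains to bound $\sum_aH_a\delta^j\,\rho_{ja}$ on the event $d(p_B^j,p_\circ)\le1/4$. We have

$$E\delta^j(t)^2\le\frac{\max_ib_i(t)}{|A|},\qquad E\Big(\int_0^t\delta^j\Big)^2\le\frac{t(1-t)}{|A|}.$$

Using $b_i\le m$, (3) and (12),

$$E\|\delta^j\|^2\preceq\sqrt m/n,\qquad E\|H_a\delta^j\|^2\preceq|V_a|/n.\tag{16}$$

Condition on the $j$th labels of $B$. Then $\rho_{ja}$ is an average of at least $\nu|V_a|/(2m)$ independent terms with mean $\bar\rho_a=E[\beta_{X_1}^{-j}\mid X_{1j}\in V_a]$. Replacing $\rho_{ja}$ by $\bar\rho_a$ costs at most a constant times

$$\sum_a\frac{|V_a|}n\cdot\frac m{\nu|V_a|}\,E\big[\|\beta_{X_1}^{-j}\|^2\,\big|\,X_{1j}\in V_a\big]\preceq\frac m\nu\cdot\frac{v_m}n=o\Big(\frac{v_m}n\Big).$$

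Here we used $P(X_{1j}\in V_a)=|V_a|/m$ and $\|b_i\|^2\succeq m/|V_a|$.

Finally, for any $f\in L_2([0,1]^k)$, define

$$\bar\rho_a(f)=\frac m{|V_a|}\sum_{x:\,x_j\in V_a}\beta_x^{-j}\int_{\text{cell }x}f,\qquad T_mf=\sum_aH_a\delta^j\,\bar\rho_a(f).$$

Then $\bar\rho_a=\bar\rho_a(c)$. Jensen's inequality gives $\sum_a(|V_a|/m)\|\bar\rho_a(f)\|^2\preceq\|f\|^2$. So by (16),

$$E\|T_mf\|^2\preceq(m/n)\|f\|^2.\tag{17}$$

Suppose $f=f_1(u_j)f_2(u_{-j})$ with $f_1$ Lipschitz. Then $\bar\rho_a(f)=\bar f_a\,h$, where $h$ does not depend on $a$ and $\|h\|\preceq\|f_2\|$. The number $\bar f_a$ is the average of $f_1$ over $[r_a/m,r_{a+1}/m]$, and it is within $O(m^{-1/2})$ of $f_1$ on $\operatorname{supp}\phi_a$. Hence

$$\sum_a\bar f_aH_a\delta^j=f_1\delta^j+O(m^{-1/2})\sum_a|H_a\delta^j|,$$

and (16) gives $E\|T_mf\|^2=O(\sqrt m/n)$. Such products span a dense subspace of $L_2$. By (17), $E\|T_mc\|^2=o(m/n)=o(v_m/n)$. ■

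## 7 Final Remarks

With known marginals and a large enough sample, the Bernstein estimator can be turned into a copula without changing its mean, although the histogram behind it cannot. Every order $m$ needs only a sample of order $m$ for exactness inside the cube once $m$ is large. The cost of order $m^2$ comes from the faces, and its leading constant is linear in the dimension.

The results have limits. They assume independent observations and fixed $k$, and the constants outside the leading term have not been optimized. The estimator (14) is not a polynomial, and it averages over all orderings of the sample. We do not claim that it can be computed quickly. Theorem 1 covers every copula, including singular ones. Theorem 2 requires a square integrable density, which excludes the Kimeldorf and Sampson copula used in Sancetta's simulations.

## References

[1] Hoeffding, W. (1963) Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association* 58, 13–30.

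[2] Hoeffding, W. (1984) Range Preserving Unbiased Estimators in the Multinomial Case. *Journal of the American Statistical Association* 79, 712–714.

[3] Massart, P. (1990) The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality. *Annals of Probability* 18, 1269–1283.

[4] Mickey, M.R. (1959) Some Finite Population Unbiased Ratio and Regression Estimators. *Journal of the American Statistical Association* 54, 594–612.

[5] Niazadeh, R., R. Paes Leme and J. Schneider (2020) Combinatorial Bernoulli Factories. arXiv:2011.03865.

[6] Paes Leme, R. and R. Niazadeh (2026) Combinatorial Bernoulli Factories with Polynomially Many Coins. arXiv:2611.17223.

[7] Sancetta, A. (2003) Nonparametric Estimation of Multivariate Distributions with Given Marginals: $L_2$ Theory. Cambridge Working Papers in Economics 0320.

[8] Sancetta, A. and S. Satchell (2004) The Bernstein Copula and Its Applications to Modeling and Approximations of Multivariate Distributions. *Econometric Theory* 20, 535–562.

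[9] Segers, J., M. Sibuya and H. Tsukahara (2017) The Empirical Beta Copula. *Journal of Multivariate Analysis* 155, 35–51.

[10] Van der Vaart, A.W. and J.A. Wellner (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

[11] Weiß, G. and M. Scheffer (2012) Smooth Nonparametric Bernstein Vine Copulas. arXiv:1210.2043.
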